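# Realizability for Constraint LTL with Monotone Constraints Between the Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the realizability game for constraint LTL (CLTL), a system and an environment take turns choosing numbers. A temporal formula that compares numbers at nearby positions determines the winner. Over the ordered natural numbers or integers, the winner cannot be computed in general, but it can if only one player's values are compared across positions. We let both players compare their own values freely, and ask which comparisons *between* the players can be allowed in formulas in negation normal form. Over $\mathbb N$, realizability is 2EXPTIME-complete if these comparisons only say that a system value is greater than, or at least, an environment value. Each of the relations $<,\le,=,\ne$ alone makes it undecidable. Over $\mathbb Z$, each of the six relations alone makes it undecidable.

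The upper bound extends to constraints that are monotone in the players' values and in nonnegative differences of one player's values, where larger arguments favour their owner. We allow any fixed finite set of such relations. We also allow all inequalities $p\ge q$, where $p$ and $q$ are polynomials with natural coefficients in the system's and the environment's arguments respectively. Over $\mathbb Z$ the same bound holds if all arguments are differences. Both upper bounds extend to prompt-CLTL.

## 1 Introduction

Constraint LTL [5] replaces the propositions of linear temporal logic by constraints on variables over an infinite domain. A constraint may relate values at different positions: $\mathsf Xx<x$ says that $x$ is about to decrease. Satisfiability is decidable over $(\mathbb N,<,=)$ and $(\mathbb Z,<,=)$.

Realizability [14] asks whether a system can satisfy a formula when an adversarial environment controls some of the variables. Bhaskar and Praveen [2] showed that this is undecidable for CLTL over both domains. They recovered decidability over $\mathbb Z$ for *single-sided* games, where the environment's values are never compared across positions, nor with system variables that are.

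Their undecidability proof compares the two players' values in both directions, so that one player can place a number between two numbers of the other. Many requirements need only one direction: supply should cover demand. This paper asks how decidability depends on the direction of the comparisons between the players.

Consider the cloud example of [2]. The environment controls the number $x$ of virtual machines and the system controls the number $y$ of resources. Writing $a\mathbin{\dot-}b$ for $\max(a-b,0)$, one may require
$$\mathsf G(y\ge 2x+1)\ \wedge\ \mathsf G\big(\mathsf Xy\mathbin{\dot-}y\ \ge\ 2(\mathsf Xx\mathbin{\dot-}x)\big)\ \wedge\ \mathsf G(\mathsf Xx<x\to \mathsf Xy<y).$$
Resources must cover the load, rise at least twice as fast as it does, and be released when it falls. This game is not single-sided, and it uses arithmetic. However, wherever the two players' variables meet, a larger value or a larger increase can only help its owner. We call such games *monotone*.

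**Contributions.** For formulas in negation normal form, with arbitrary order comparisons among each player's own values, we prove that realizability is

1. undecidable as soon as comparisons "system value $\theta$ environment value" are allowed for a single relation $\theta$, where $\theta\in\{<,\le,=,\ne\}$ over $\mathbb N$ and $\theta\in\{<,\le,=,\ne,\ge,>\}$ over $\mathbb Z$ (Theorem 3);
2. 2EXPTIME-complete for monotone games over $\mathbb N$, which cover the two remaining relations (Theorem 13);
3. 2EXPTIME-complete for monotone games over $\mathbb Z$, where monotone constraints apply to differences only (Theorem 15); and
4. 2EXPTIME-complete for monotone prompt-CLTL games over both domains (Theorem 18).

The second result is the main one. Both players can run out of room between their numbers, and the room that one needs depends on the numbers chosen by the other. We attach to every value the time at which the room containing it was created. These times decide who runs out of room first, and they also evaluate all monotone constraints.

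**Related works.** Apart from [2], the closest work is that of Exibard, Filiot and Khalimov [7]. They solve register automata games over $\mathbb N$ in which only the environment supplies data. They replace feasibility by an $\omega$-regular condition, take a finite-memory strategy, bound chains by pumping, and space values exponentially. We follow this scheme. In their setting the bound depends only on the finite strategy, while in ours it must depend on the opponent's numbers. Frames and $\omega$-regular approximations go back to Demri and D'Souza [5]. The tree constraint automata of Demri and Quaas [6] also concern numbers chosen by one side.

Register-bounded synthesis [8, 4] allows arbitrary order comparisons but restricts strategies to register transducers with a given number of registers. Our strategies are unrestricted. Rodríguez and Sánchez [15] allow arithmetic, but no comparisons across positions. Lower bounds on differences are familiar from gap-order constraint systems [3]. Monotonicity in the sense of well-structured systems does not by itself make games decidable [1].

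## 2 Preliminaries

The domain $D$ is $\mathbb N$ or $\mathbb Z$. Each of finitely many variables is owned by the system (she) or the environment (he). A *term* is $\mathsf X^iv$, with $i$ in unary. It denotes the value of $v$ after $i$ more positions and has the same owner as $v$.

An *order constraint* is $t\mathrel\theta t'$ with $\theta\in\{<,\le,=,\ne,\ge,>\}$. It is *internal* if its terms have the same owner and *mixed* otherwise. In a mixed constraint we always write the system's term on the left. Formulas are given by
$$\phi::=c\mid\phi\wedge\phi\mid\phi\vee\phi\mid \mathsf X\phi\mid\phi\,\mathsf U\,\phi\mid\phi\,\mathsf R\,\phi,$$
where $c$ is a constraint and $\mathsf R$ is release. Every CLTL formula takes this form once negations are pushed into the constraints. We use $\mathsf F$, $\mathsf G$ and weak until $\mathsf W$ as usual, and freely negate formulas whose constraints are all internal. A Boolean variable is a pair of variables with the same owner, read as true when they are equal. For a set $\Theta$ of order relations, CLTL$[\Theta]$ consists of the formulas built from internal constraints and mixed constraints with relations in $\Theta$.

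In each round of the game for $\phi$, the environment chooses values in $D$ for his variables, and then the system does so for hers. She wins if the resulting sequence satisfies $\phi$ at position $0$. The formula is *realizable* if she has a winning strategy.

**Definition 1 (Monotone formulas).** A *quantity* of a player is a difference $t\mathbin{\dot-}t'$ of two terms of that player. Over $\mathbb N$, but not over $\mathbb Z$, a single term is also a quantity.

A *monotone relation* is a set $M\subseteq\mathbb N^r$, with each argument place assigned to a player, that is closed under increasing the system's arguments and decreasing the environment's. A *monotone constraint* fills each place with a quantity of the corresponding player. A formula, and its game, is *monotone* if each of its constraints is internal or monotone.

A *polynomial inequality* is a constraint $p\ge q$, where $p$ is built from system quantities and natural constants using $+$ and $\times$, and $q$ is built likewise from environment quantities. It is monotone. Thus CLTL$[\{>,\ge\}]$ formulas are monotone over $\mathbb N$.

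In complexity statements, input formulas may use all polynomial inequalities and the relations of an arbitrary fixed finite set $\mathcal M$ of monotone relations. The relations in $\mathcal M$ need not be computable.

**Remark 2.** The logic of [2] also has *future-blind* variables. They are compared only with each other and within one position, but regardless of ownership. The gap argument of [2] eliminates them.

Suppose there are $m$ of them. The order types to which the system can complete a choice of the environment depend only on the order of his values, their consecutive gaps capped at $m+1$, and, over $\mathbb N$, their minimum capped at $m$. So the winner is unchanged if we confine him to $[0,m(m+1)]$ and her to $D\cap[-m,m(m+2)]$. These ranges can be coded by Boolean variables in polynomial time. Our upper bounds therefore allow future-blind variables, and cover single-sided games.

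## 3 Undecidability with a Single Mixed Relation

As in [2, 7], one player simulates a counter machine and the other checks the simulation. Here the check is a countdown race between two sums. Over $\mathbb Z$ the players have no common origin, so the system can give herself a head start. We therefore use only strict homogeneous inequalities, whose margins the environment can scale up. Simulating counters by open constraints is an idea known from timed systems [10].

**Theorem 3.** *Realizability for CLTL$[\{\theta\}]$ is undecidable over $\mathbb N$ for $\theta\in\{<,\le,=,\ne\}$, and over $\mathbb Z$ for each of the six order relations.*

*Proof.* Over $\mathbb Z$, negating all values exchanges $<,\le$ with $>,\ge$. So let $\theta\in\{<,\le,=,\ne\}$ and let $D$ be either domain.

Take a deterministic two-counter machine, started with zero counters in a non-halting state. Each transition increments a counter, decrements a positive counter, or tests a counter for zero. Halting is undecidable [12].

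The environment owns $o,u,e,c_1,c_2,g,r_1,\dots,r_4$, and the system owns $o',s_1,\dots,s_4$. Boolean variables record transitions, control states, challenges and the current phase. For an environment term $t$, write $\hat t=t-o$. The rules are as follows.

*Start.* In round 0 the environment chooses $g<o$ and the system chooses $o'$. The origins $o,o'$ must stay constant. In round 1 he chooses $u,e\ge o$ and $c_1=c_2=o$, and *asserts* $4\hat e<\hat u$. The unit $u$ must then stay constant. The rules do not require assertions to be true.

*Simulation.* In each later round, until a challenge occurs, he names a transition from the current state. He chooses new values $e^+,c_1^+,c_2^+\ge o$, keeping $c_i$ unchanged unless counter $i$ is incremented or decremented. He asserts $2\hat e^+<\hat e$, and the following inequalities about the counter $c$ of the transition.

| Transition | Assertions |
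|---|---|
| increment | $\hat c+\hat u<\hat c^++\hat e$ and $\hat c^+<\hat c+\hat u+\hat e$ |
| decrement | $\hat u<2\hat c$, $\ \hat c^++\hat u<\hat c+\hat e$ and $\hat c<\hat c^++\hat u+\hat e$ |
| zero test | $2\hat c<\hat u$ |

After padding with $\hat o=0$, every assertion has the form $\sum_{j=1}^4\hat t_j<\sum_{j=1}^4\hat t'_j$.

*Challenge.* The system may challenge one assertion of the current round. She must do so if the transition enters the halting state. In the next round he must set $r_j=t'_j$, and she must choose $s_j\ge o'$ satisfying $L(s_j,t_j)$, for $j=1,\dots,4$. Here $t_j,t'_j$ are the values in the challenged assertion. For $\theta\in\{<,\le,=\}$, the condition $L(s,t)$ is $s\mathrel\theta t$. For $\ne$, it is $s\ne g^+\vee g^+\le t$, where $g^+$ is the value of $g$ one round after $s$ is chosen.

*Race.* In every subsequent round he must keep each $r_j$ between $o$ and its previous value, and lower at least one. She must do the same with the $s_j$ and $o'$.

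The winning condition says that for every $i$, if he obeys his rules in rounds $0,\dots,i$, then she obeys hers in round $i$. Apart from the first two rounds, this is a formula $S\,\mathsf W\,\neg E$, where $S$ and $E$ describe the two players' rules for one round. The only mixed constraints are in $L$, and they occur positively. So the condition is in CLTL$[\{\theta\}]$.

Suppose the machine does not halt. The system chooses $o'=o$, or $o'=o-1$ if $\theta$ is $<$. This is possible over $\mathbb N$ because $g<o$. She challenges the first false assertion.

While all assertions are true, the tolerances $\hat e$ sum to at most twice the first one, hence to less than $\hat u/2$. By induction, each $\hat c$ differs from $\hat u$ times the true counter value by less than $\hat u/2$, and every named transition is the correct one. So he cannot reach the halting state without a false assertion.

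After a challenge she sets $s_j=o'+\hat t_j$, which satisfies $L$. She lowers one variable by one in each round, and so obeys the rules for $\sum\hat t_j$ race rounds. He can obey for at most $\sum\hat t'_j\le\sum\hat t_j$ race rounds. Hence she wins.

Suppose the machine halts after $T$ transitions. The environment chooses $o=1$ and $g=0$. After seeing $o'$, he puts $\Lambda=4|o-o'|+1$. He plays $\hat e=3^{T+1-i}\Lambda$ in round $i\in[1,T+1]$, takes $\hat u=5\cdot3^T\Lambda$, and simulates the machine exactly in multiples of $\hat u$. Every assertion holds with margin at least $\Lambda$.

The system must challenge by round $T+1$. If she then chooses some $s_j>t_j$, she violates $L$; in the case of $\ne$, he ensures this by playing $g^+=s_j$. Otherwise
$$\sum_j(s_j-o')\ \le\ \sum_j\hat t_j+4|o-o'|\ <\ \sum_j\hat t'_j,$$
and he outlasts her in the race. Thus the formula is realizable iff the machine does not halt. ∎

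The proof also works when $L(s,t)$ is $s\mathbin{\dot-}o'\le t\mathbin{\dot-}o$. So the direction in Definition 1 matters for differences too.

## 4 Symbolic Models

In this section and the next, $D=\mathbb N$ and $\phi$ is monotone. List its variables as $v_0,\dots,v_{n-1}$, with the environment's first. We may assume that each player owns at least one.

We split each round into $n$ *steps*. At step $j=in+r$, the owner of $v_r$ chooses its value $a_j$ for round $i$. Let $k$ be the largest exponent in a term of $\phi$. Put $w=(k+1)n$ and $W_j=[j-w+1,j]\cap\mathbb N$. The constraints at position $i$ refer only to steps in $W_{in+w-1}$. Two steps are *comparable* if they have the same owner and are at distance at most $w$.

**Definition 4 (Symbolic plays and levels).** At step $j$ of a *symbolic play*, the owner takes the total preorder already fixed on his or her steps in $W_{j-1}$ and extends it to include $j$. This defines a relation $\preceq$ on comparable steps, with strict part $\prec$. A concrete play *induces* the symbolic play in which $i\preceq i'$ iff $a_i\le a_{i'}$.

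The *cover* of $j$ is the $\preceq$-least step $c\in W_{j-1}$ with $j\preceq c$, taking the latest in case of ties. The *level* $\lambda(j)$ is $\lambda(c)$ if the cover $c$ exists. Otherwise $\lambda(j)=j$, and we say that $j$ *opens* a level. A level belongs to the player who opened it.

In a concrete play, let $N_\ell=\max(\{0\}\cup\{a_i: i<\ell\})$.

**Lemma 5.** *The following hold in every finite or infinite play.*

1. *$\lambda(j)\le j$, and the level $\lambda(j)$ belongs to the owner of $j$.*
2. *If $i\preceq i'$, then $\lambda(i)\le\lambda(i')$.*
3. *In a concrete play, $a_j\le a_{\lambda(j)}$. In particular, $\lambda(j)<\ell$ implies $a_j\le N_\ell$.*

*Proof.* Items 1 and 3 follow by passing repeatedly to covers. For item 2, use induction on the later step $j$, and let $i<j$ be comparable with it. If $j$ opens a level, then $i\prec j$ and $\lambda(i)<j=\lambda(j)$. Otherwise let $c$ be its cover. Then $j\preceq i$ implies $c\preceq i$, and $i\preceq j$ implies $i\preceq c$. Apply the induction hypothesis and $\lambda(j)=\lambda(c)$. ∎

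The *frame* at step $j$ records $j\bmod n$, the relation $\preceq$ on the steps in $[j-w,j]$, and the relative order of their levels. Steps are named by their distance from $j$. There are exponentially many frames. A frame determines the available symbolic moves and the frame that results from each.

**Definition 6 (Symbolic truth).** Internal constraints are evaluated by $\preceq$. Now consider a monotone constraint $M(q_1,\dots,q_r)$ at some position, and identify its terms with steps. A quantity $t\mathbin{\dot-}t'$ is *null* if $t\preceq t'$. Any other quantity, of the form $t\mathbin{\dot-}t'$ or $t$, has level $\lambda(t)$.

Let $\ell_1<\dots<\ell_s$ be the levels of the non-null arguments. The constraint is *symbolically true* if its *limit sentence*
$$Q_1z_1\cdots Q_sz_s\ M(u_1,\dots,u_r)$$
holds in $\mathbb N$. Here $Q_i$ is $\exists$ if $\ell_i$ belongs to the system and $\forall$ otherwise. The argument $u_p$ is $0$ if $q_p$ is null, and is $z_i$ if $q_p$ has level $\ell_i$. Symbolic truth extends to formulas as in LTL.

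For example, a mixed constraint $y>x$ is symbolically true iff $y$ has the later level.

For a polynomial inequality, first delete the monomials that vanish when the null quantities are set to zero. If only constants remain, compare them. Otherwise the limit sentence is true iff the latest remaining level belongs to the system. Indeed, the owner of that level can choose all of his or her variables positive, and make the variable of that level exceed the other side.

The relations in $\mathcal M$ have finitely many limit sentences, whose truth values can be built into an algorithm. So the symbolic truth of every allowed constraint can be computed from a frame in at most exponential time.

We say that a constraint or formula *favours* the system if it is true, and favours the environment if it is false.

**Lemma 7 (Thresholds).** *There is a function $h:\mathbb N\to\mathbb N\setminus\{0\}$ with the following property. Let $P$ be a player. Suppose that in a concrete play, for every level $\ell$ of $P$, all quantities of level $\ell$ have value at least $h(N_\ell)$. If $\phi$ symbolically favours $P$, then $P$ wins the play.*

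*Proof.* The constraints of $\phi$ have finitely many limit sentences. For each, fix Skolem functions for the player it favours, using the negated sentence if that player is the environment. Their arguments are the opponent's earlier variables. Let $h(N)$ be a positive upper bound on all these functions on arguments in $[0,N]$.

Consider a monotone constraint that symbolically favours $P$ at some position. For each level $\ell_i$ of the opponent, let $z_i$ be the largest actual value of an argument of that level. By Lemma 5, $z_i\le a_{\ell_i}$. For each level $\ell_i$ of $P$, define $z_i$ by the Skolem function. Its arguments are at most $N_{\ell_i}$, so $z_i\le h(N_{\ell_i})$.

The resulting tuple favours $P$. The actual arguments of $P$ are at least as large as in this tuple, those of the opponent are at most as large, and null arguments are zero. By monotonicity, the constraint concretely favours $P$.

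Internal constraints have the same symbolic and concrete truth values. Since $\phi$ contains no negation, the lemma follows. ∎

A symbolic play may require infinitely many numbers in a finite range. The next definition locates such a failure.

**Definition 8 (Threads).** Let $\bot$ be a symbol that lies $\prec$-below every step. An *interval of level $\ell$ at time $j$* is a pair $(p,q)$ with $p\prec q$, where $q\in W_j$ has level $\ell$, and $p$ is either $\bot$ or a step of level $\ell$ in $W_j$. It *contains* an interval $(p',q')$ of the same level at time $j+1$ if $p\preceq p'$ and $q'\preceq q$. The containment is *strict* if one of these comparisons is strict.

A *thread* is a sequence of intervals at consecutive times, each containing the next. It *shrinks* at each strict containment, and is *bad* if it shrinks infinitely often. A level is *exhausted* if it has a bad thread.

**Lemma 9.**

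1. *If the steps of level $\ell$ can be given natural numbers that agree with $\preceq$ on comparable steps, then $\ell$ is not exhausted.*
2. *If some level is exhausted, then the least exhausted level is the earliest time at which a bad thread starts.*

*Proof.* For item 1, give $\bot$ the number $-1$. Along a thread, the length of the interval is a positive integer. It never increases, and it decreases at each shrink.

For item 2, a thread starting at time $j$ has level $\ell\le j$. If $\ell<j$, it can be extended backwards. Its first interval $(p,q)$ is contained in $(\bot,q)$ at time $j-1$ if $q<j$. If $q=j$, it is contained in $(\bot,c)$, where $c$ is the cover of $j$. So every thread of level $\ell$ extends back to time $\ell$. ∎

## 5 Decidability of Monotone Games over $\mathbb N$

**Definition 10 (Symbolic game).** The players build a symbolic play. If some level is exhausted, the owner of the least exhausted level loses. Otherwise the system wins iff $\phi$ is symbolically true.

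For intuition, suppose that both players are counting down. The one who chose a starting number later could have chosen it large enough to outlast the other.

**Lemma 11.** *One of the players has a finite-memory winning strategy in the symbolic game. For formulas using polynomial inequalities and relations from $\mathcal M$, the winner can be computed in doubly exponential time.*

*Proof.* A Büchi automaton with $O(w^2)$ states can read frames and guess a bad thread that starts at the first frame read. Let $B$ be its language. If a bad thread starts at some time, then one starts at every later time. By Lemma 9, the system therefore wins exactly when one of the following holds.

- No suffix of the frame sequence is in $B$, and $\phi$ is symbolically true.
- For some environment step $\ell$, the suffix from $\ell$ is in $B$, and either $\ell=0$ or the suffix from $\ell-1$ is not in $B$.

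Büchi complementation [16] and the translation of LTL to Büchi automata [17] each cost one exponential. We complement only automata with polynomially many states. The automaton for $\phi$ treats constraints as propositions and evaluates them on the frames at steps $in+w-1$. So the winning condition has a Büchi automaton of exponential size.

Determinization [13] gives a parity automaton with doubly exponentially many states and exponentially many priorities. Its product with the graph of frames is a parity game. Parity games are positionally determined, and one with $v$ vertices and $d$ priorities can be solved in time $v^{O(d)}$ [9]. ∎

**Lemma 12 (Symbolic to concrete).** *A player $P$ with a finite-memory winning strategy in the symbolic game has a winning strategy in the concrete game.*

*Proof idea.* When $P$ opens level $\ell$, all present and future values of earlier levels lie in $[0,N_\ell]$. They can be treated as additional finite memory. Pumping then bounds how often an interval of level $\ell$ can shrink, which tells $P$ how much room to reserve.

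*Proof.* Let $\tau$ be the strategy. Assume that its memory state determines the current frame, and let $m$ be the number of memory states. Player $P$ will choose numbers so that the induced symbolic play follows $\tau$.

*Ranks.* Suppose the steps before $\ell$ have been played, and $\tau$ tells $P$ to open a level at step $\ell$. An *$\ell$-scenario* consists of

- a finite symbolic play that follows $\tau$, extends the present one and includes step $\ell$; and
- a number in $[0,N_\ell]$ for each of its steps of level less than $\ell$, such that these numbers agree with $\preceq$ on comparable steps.

By Lemma 5, every later prefix of the concrete play that follows $\tau$ is an $\ell$-scenario, with its actual values as the numbers.

Let $S$ be an $\ell$-scenario ending at step $j$, and let $I$ be an interval of level $\ell$ at time $j$. Define $\rho(S,I)$ as the supremum of the number of shrinks of a thread starting with $I$ at time $j$, over all $\ell$-scenarios extending $S$. We claim that
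$$\rho(S,I)<K_\ell:=m\,(N_\ell+3)^w(w+1)^2. \tag{1}$$

The *summary* of $(S,I)$ records the memory state, the ends of $I$, and a label for each step of $W_j$. The label is the step's number if its level is less than $\ell$. Otherwise it says whether the level equals $\ell$. Steps are again named by their distance from $j$, so there are at most $K_\ell$ summaries.

A new step either inherits a level from $W_j$ or opens a level greater than $\ell$. Hence the summary determines the possible one-step extensions of the scenario and the thread. For each extension, it also determines the next summary and whether the thread shrinks.

A thread with $K_\ell$ shrinks therefore repeats a summary with a shrink in between. Repeating this segment forever gives a symbolic play that follows $\tau$ and exhausts level $\ell$. Its steps of smaller level carry natural numbers that agree with $\preceq$, so no smaller level is exhausted, by Lemma 9. Then $P$ loses this play, a contradiction. This proves (1).

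The definition of $\rho$ also gives the following. If $S'$ extends $S$ by one step and $I$ contains $I'$, then
$$\rho(S,I)\ge\rho(S',I'),\quad\text{with strict inequality if the containment is strict.} \tag{2}$$

*Choosing numbers.* At a step $j$ of level $\ell$, player $P$ plays
$$a_j=N_\ell+h(N_\ell)\,d_j \tag{3}$$
for an integer $d_j\in[1,2^{K_\ell}]$ specified below. Put $d_\bot=0$. We maintain the invariant that, for every level $\ell$ of $P$ and every current interval $(p,q)$ of that level,
$$d_q-d_p\ \ge\ 2^{\rho(S,(p,q))}, \tag{4}$$
where $S$ is the play so far, viewed as an $\ell$-scenario.

By (2), step $j$ preserves (4) for intervals that do not have $j$ as an end. This covers all steps of the opponent. Now let $j$ be a step of $P$. The strategy $\tau$ prescribes its symbolic move, and hence its level $\ell$. There are three cases.

*Case 1: $j$ opens the level.* Put $d_j=2^{K_\ell}$. The only new interval is $(\bot,j)$, which satisfies (4) by (1).

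*Case 2: $j$ is $\preceq$-equivalent to its cover $c$.* Put $d_j=d_c$. Each new interval is contained in the interval at time $j-1$ obtained by replacing $j$ with $c$. So (4) follows from (2).

*Case 3: $j\prec c$ for its cover $c$.* Let $S$ and $S'$ be the $\ell$-scenarios before and after the step. The scenario $S'$ does not depend on $a_j$, since scenarios give no numbers to steps of level $\ell$.

Let $\mathit{Lo}$ consist of $\bot$ and the steps $p\prec j$ of level $\ell$ in $W_{j-1}$. Let $\mathit{Up}$ consist of the steps $q\succ j$ of level $\ell$ in $W_{j-1}$. Together they include all steps of that level in $W_{j-1}$, and $c\in\mathit{Up}$. Put
$$\alpha_p=\rho(S',(p,j))\quad(p\in \mathit{Lo}),\qquad \beta_q=\rho(S',(j,q))\quad(q\in \mathit{Up}).$$
For the step $j-w$, which has left the window, use the value $0$ instead.

Take $p\in\mathit{Lo}$ and $q\in\mathit{Up}$. At least one of $(p,j)$ and $(j,q)$ is an interval at time $j$, and each one that is lies strictly inside $(p,q)$. By (2), $\rho(S,(p,q))\ge1+\max(\alpha_p,\beta_q)$. So (4) gives
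$$d_q-d_p\ge2^{\alpha_p}+2^{\beta_q}.$$
Choose $d_j=\max_{p\in\mathit{Lo}}(d_p+2^{\alpha_p})$. Then $d_j-d_p\ge2^{\alpha_p}$ for all $p\in\mathit{Lo}$, and $d_q-d_j\ge2^{\beta_q}$ for all $q\in\mathit{Up}$. This restores (4) and shows that $1\le d_j<d_c$.

*The numbers induce the prescribed moves.* In each case, $a_j$ is ordered correctly against the comparable steps of level $\ell$. Let $i<j$ be a comparable step of another level $\ell'$. If $\ell'<\ell$, then Lemma 5 gives $i\prec j$ and $a_i\le N_\ell<a_j$. If $\ell'>\ell$, then $j\prec i$, and (3) gives $a_j\le a_\ell\le N_{\ell'}<a_i$.

*The play is winning.* It follows $\tau$, and by Lemma 9 it exhausts no level. So $\phi$ symbolically favours $P$. A quantity whose level $\ell$ belongs to $P$ has value $a_j$ or $a_j-a_i$, where $\lambda(j)=\ell$ and $i\prec j$. In the second case, either $\lambda(i)=\ell$ and $d_i<d_j$, or $\lambda(i)<\ell$ and $a_i\le N_\ell$. By (3), the value is always at least $h(N_\ell)$. Lemma 7 shows that $P$ wins. ∎

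**Theorem 13.** *Every monotone game over $\mathbb N$ has the same winner as its symbolic game. Realizability is 2EXPTIME-complete for monotone formulas over $\mathbb N$ that use polynomial inequalities and relations from a fixed finite set $\mathcal M$.*

*Proof.* The first statement and the upper bound follow from Lemmas 11 and 12. LTL realizability is 2EXPTIME-hard [14], and LTL formulas need only internal constraints. ∎

**Corollary 14.** *Let $f:\mathbb N\to\mathbb N$ be nondecreasing and unbounded. In a monotone formula over $\mathbb N$, replacing any occurrence of a mixed constraint $s>t$ by $s\ge f(t)$ does not change the winner.*

*Proof.* Both constraints are symbolically true iff $s$ has the later level. ∎

Exponential dependence on the opponent's numbers, as in (3), is unavoidable. Let the environment choose $x$ and the system choose an interval. Each time he counts down from $x$, she must split the interval into two of positive length, and he selects one. She wins with an initial length of $2^x$ and loses with any smaller one.

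## 6 Decidability of Monotone Games over $\mathbb Z$

Recall that over $\mathbb Z$ only differences are quantities. Theorem 3 shows that single terms cannot be admitted.

**Theorem 15.** *Realizability is 2EXPTIME-complete for monotone formulas over $\mathbb Z$ that use polynomial inequalities and relations from a fixed finite set $\mathcal M$.*

*Proof.* Represent an integer $z$ by a Boolean sign and a natural number $a$, with $z=a$ for the sign $+$ and $z=-1-a$ for the sign $-$. This is a bijection, so the players have the same choices as before. Internal constraints become Boolean combinations of internal constraints. Differences translate as follows.

| Signs of $z,z'$ | $+,+$ | $-,-$ | $+,-$ | $-,+$ |
|---|---|---|---|---|
| $z\mathbin{\dot-}z'$ | $a\mathbin{\dot-}a'$ | $a'\mathbin{\dot-}a$ | $a+a'+1$ | $0$ |

Each entry is a polynomial with natural coefficients in quantities over $\mathbb N$ of the same player. So for each pattern of signs, a monotone constraint over $\mathbb Z$ becomes a monotone constraint over $\mathbb N$. Polynomial inequalities remain polynomial inequalities, and $\mathcal M$ gives rise to another fixed finite set of relations.

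Replace each constraint by the disjunction, over all sign patterns, of the pattern conjoined with the corresponding constraint. This disjunction may be exponentially long, but its symbolic truth depends on one frame. In Lemma 11 we treat it as a single proposition, which leaves the bounds unchanged. Hardness again comes from LTL. ∎

Theorems 3, 13 and 15 answer the question of the introduction.

**Corollary 16.** *Let $\Theta\subseteq\{<,\le,=,\ne,\ge,>\}$. Realizability for CLTL$[\Theta]$ is 2EXPTIME-complete if $D=\mathbb N$ and $\Theta\subseteq\{>,\ge\}$, or if $D=\mathbb Z$ and $\Theta=\emptyset$. In every other case it is undecidable.*

## 7 Decidability of Monotone prompt-CLTL Games

Add formulas $\mathsf F_P\psi$ to the negation-free grammar. For $b\in\mathbb N$, let $\phi_b$ be obtained from $\phi$ by recursively replacing $\mathsf F_P\psi$ with $\bigvee_{i\le b}\mathsf X^i\psi$. The prompt formula $\phi$ is realizable if some $\phi_b$ is.

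We use the alternating colour technique of Kupferman, Piterman and Vardi [11]. Let $p$ be a new proposition, called the colour. Obtain $\mathrm{rel}(\phi)$ by recursively replacing $\mathsf F_P\psi$ with
$$(p\to p\,\mathsf U\,(\neg p\,\mathsf U\,\psi))\wedge(\neg p\to\neg p\,\mathsf U\,(p\,\mathsf U\,\psi)).$$
This formula has linearly many distinct subformulas. A *block* is a maximal run of positions with the same colour. Reading constraints as propositions, we have the following.

**Lemma 17 ([11]).** *If a sequence satisfies $\phi_b$, then every colouring with infinitely many blocks, each of length at least $b$, satisfies $\mathrm{rel}(\phi)$. If a colouring whose blocks have length at most $b$ satisfies $\mathrm{rel}(\phi)$, then the sequence satisfies $\phi_{2b}$.*

For single-sided games, [2] gives $p$ to the system and uses the winning condition $\mathsf{GF}p\wedge\mathsf{GF}\neg p\wedge\mathrm{rel}(\phi)$. This reduction fails for monotone games. Take $\phi=\mathsf F_P(\mathsf Xx\ge x)$ over $\mathbb N$, with $x$ owned by the environment. He defeats every bound by a long countdown. Yet the system wins the coloured game by keeping her first colour until the countdown ends. We avoid this by requiring colour changes on all symbolic plays, including those that exhaust a level.

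**Theorem 18.** *The complexity statements of Theorems 13 and 15 also hold for monotone prompt formulas.*

*Proof.* The translation in Theorem 15 affects only constraints, so it suffices to treat $\mathbb N$. All formulas $\phi_b$ have the same constraints, and hence the same frames. By Theorem 13, $\phi$ is realizable iff the system wins the symbolic game for some $\phi_b$.

Extend the symbolic game by letting her choose a colour at the end of each round. She wins iff both of the following hold.

1. The colour changes infinitely often.
2. The least exhausted level exists and belongs to the environment, or no level is exhausted and $\mathrm{rel}(\phi)$ is symbolically true.

As in Lemma 11, this game can be solved in doubly exponential time, and its winner has a finite-memory winning strategy.

If she wins the symbolic game for $\phi_b$, she wins the coloured game by changing colour every $b+1$ rounds, by Lemma 17.

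Conversely, suppose she wins the coloured game with $m$ memory states, which determine the frame. If $m+1$ consecutive rounds had the same colour, two of them would start in the same memory state. The environment could then repeat his symbolic moves between them forever, contradicting condition 1. So all blocks have length at most $m$. By Lemma 17 and condition 2, she wins the symbolic game for $\phi_{2m}$.

Hardness is inherited from formulas without $\mathsf F_P$. ∎

## 8 Discussion and Future Work

The fragment CLTL$[\{>\}]$ is decidable over $\mathbb N$ and undecidable over $\mathbb Z$. Over $\mathbb N$, a player can obtain unlimited new room only by moving up, and moving up also helps in comparisons with the opponent. Over $\mathbb Z$, a formula can force the player to look for room in the direction that hurts those comparisons. The proof of Theorem 3 exploits this conflict.

Our classification allows arbitrarily many variables, and we do not know its boundary for very few variables. We also leave open what happens when each player's variables are split into groups that are compared internally, with a different direction for each pair of groups. Finally, the strategies of Lemma 12 use very large numbers. It would be useful to know whether one can decide if the system can win a monotone game with values bounded by a linear or polynomial function of the environment's.

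## References

1. P. A. Abdulla, A. Bouajjani, J. d'Orso. Deciding monotonic games. CSL 2003.
2. A. Bhaskar, M. Praveen. Realizability problem for constraint LTL. TIME 2022; arXiv:2207.06708.
3. L. Bozzelli, S. Pinchinat. Verification of gap-order constraint abstractions of counter systems. *Theoretical Computer Science* 523, 2014.
4. N. Dauvier, E. Filiot, P.-A. Reynier. Register-bounded synthesis from constraint LTL. CSL 2026.
5. S. Demri, D. D'Souza. An automata-theoretic approach to constraint LTL. *Information and Computation* 205(3), 2007.
6. S. Demri, K. Quaas. Constraint automata on infinite data trees: from CTL(Z)/CTL\*(Z) to decision procedures. CONCUR 2023; arXiv:2302.05327.
7. L. Exibard, E. Filiot, A. Khalimov. Church synthesis on register automata over linearly ordered data domains. STACS 2021; arXiv:2004.12141.
8. L. Exibard, E. Filiot, A. Khalimov. A generic solution to register-bounded synthesis with an application to discrete orders. ICALP 2022.
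9. E. Grädel, W. Thomas, T. Wilke, editors. *Automata, Logics, and Infinite Games*. LNCS 2500, 2002.
10. T. A. Henzinger, J.-F. Raskin. Robust undecidability of timed and hybrid systems. HSCC 2000.
11. O. Kupferman, N. Piterman, M. Y. Vardi. From liveness to promptness. *Formal Methods in System Design* 34(2), 2009.
12. M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
13. N. Piterman. From nondeterministic Büchi and Streett automata to deterministic parity automata. *Logical Methods in Computer Science* 3(3), 2007.
14. A. Pnueli, R. Rosner. On the synthesis of a reactive module. POPL 1989. For the lower bound, see R. Rosner, *Modular Synthesis of Reactive Systems*, PhD thesis, Weizmann Institute, 1992.
15. A. Rodríguez, C. Sánchez. Boolean abstractions for realizability modulo theories. CAV 2023.
16. A. P. Sistla, M. Y. Vardi, P. Wolper. The complementation problem for Büchi automata with applications to temporal logic. *Theoretical Computer Science* 49, 1987.
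17. M. Y. Vardi, P. Wolper. An automata-theoretic approach to automatic program verification. LICS 1986.
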